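# The Cost of Fixing the Selection Rule by Binarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Binarization commits a logic program to one selection rule, and Hrůza and Štěpánek (2004) observed that speedups can be lost in this way. We determine the worst-case loss when the binary program may be any equivalent definite program and the cost is the size of the whole SLD-tree.

Every definite program has a binary form whose tree has $2^{O(2^k s)}$ nodes whenever the original has an SLD-tree with $s$ nodes and at most $k$ atoms per node. A program of four clauses shows that this is optimal for $2\le k\le s/3$. On partially instantiated queries, every equivalent program needs $2^{\Omega(2^k s)}$ nodes under the leftmost rule, and $2^{\Omega(2^{k-j}s)}$ nodes under any rule that keeps at most $j<k$ atoms per node. As a function of $s$ alone, the cost is doubly exponential.

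For B-stratifiable programs with $h\ge2$ strata the worst-case cost is $2^{\Theta(s^h)}$. Among reduced deterministic type programs, a cost of $2^{\mathrm{poly}(s)}$ characterizes B-stratifiability up to the order of body atoms. The lower bounds do not cover cut, negation, metalogical predicates or tabling.

## 1 Introduction

A logic program is *binary* if no clause has more than one atom in its body. Such programs suffice for all computable functions (Tärnlund, 1977), and any program can be made binary by storing the unsolved atoms in a continuation (Tarau and Boyer, 1990). Demoen (1992) found that binarization followed by partial deduction can make a program faster. Hrůza and Štěpánek (2004) introduced the B-stratifiable programs, for which partial deduction removes the continuation altogether.

They also pointed out a drawback. A binary program leaves no choice of the atom to be selected, so the gains of a flexible selection rule are lost. In their experiments the loss is a small constant factor. It is measured for one transformation, and one might hope that a better transformation would always recover it.

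Our aim is to determine the loss for the best possible transformation. We prove lower bounds that hold for all definite programs computing a given relation, and we give binarizing transformations that attain them. The lower bounds come from a trade-off between the size of SLD-trees and the number of atoms in their nodes. In the worst case, each atom given up doubles the logarithm of the size, up to an overall constant factor. The hard queries are partially instantiated or, in one example, ground with constants that the program does not mention.

Section 2 introduces two binarizing transformations. Section 3 proves the trade-off, and Section 4 treats B-stratifiable programs. Section 5 gives lower bounds for successful and for ground queries, and discusses earlier work.

Terminology follows Apt (1997). Programs are finite and definite, and the language has infinitely many function symbols of every arity, including constants. Unification includes the occur-check. Each program has a *main predicate*, and initial queries are atoms with that predicate. Two programs are *equivalent* if they entail the same ground atoms with the main predicate.

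In an SLD-tree the selected atom may be chosen arbitrarily at every node. The *LD-tree* always selects the leftmost atom. The *size* $|T|$ of a tree $T$ is its number of nodes, and its *width* is the largest number of atoms in a node. The only SLD-tree of a binary program is its LD-tree, which has width 1.

A program is *B-stratifiable with $h$ strata* if its predicates can be partitioned into strata $S_1,\dots,S_h$ as follows. Every body atom lies in a lower stratum than the head of its clause, except that the last body atom may lie in the same stratum.

For the program under discussion, $c$ is the number of clauses and $m\ge1$ bounds the length of bodies. Constants in asymptotic notation depend only on the programs.

## 2 Two transformations to binary logic programs

The usual binarization keeps the unsolved atoms in a stack. We shall keep them in a binary tree or in a queue. Atoms are treated as terms, $p$ is the main predicate, and all auxiliary symbols and variables are new.

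**2.1 Definition** Put $\langle B\rangle=g(B)$ and $\langle B_1,\dots,B_n\rangle=and(g(B_1),\langle B_2,\dots,B_n\rangle)$. The program $B_R(P)$ consists of

(i) the clauses

$$
\begin{aligned}
p(\bar X)&\leftarrow down(g(p(\bar X)),[\,])\\
down(and(G_1,G_2),K)&\leftarrow down(G_1,[G_2|K])\\
up(G_1,[G_2|K])&\leftarrow up(and(G_2,G_1),K)\\
up(G,[\,])&\leftarrow down(G,[\,])
\end{aligned}
$$

(ii) for each clause $H\leftarrow B_1,\dots,B_n$ of $P$ with $n\ge1$, the clause

$$down(g(H),K)\leftarrow up(\langle B_1,\dots,B_n\rangle,K)$$

(iii) for each unit clause $H\leftarrow$ of $P$, the two clauses

$$down(g(H),[G|K])\leftarrow up(G,K)\qquad\qquad down(g(H),[\,])\leftarrow$$

In an atom $down(G,[\,])$, the *goal tree* $G$ holds the atoms of a query in its leaves. The program descends to the leftmost leaf and resolves its atom with a clause of $P$. The leaf is replaced by the tree of the body. If the body is empty, the leaf is deleted and its sibling replaces its parent. On the way back, the two children of every node above the replaced subtree are exchanged. We call the resulting selection rule for $P$ *round robin*.

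**2.2 Example** Take the clauses `a :- a.`, `b :- b.`, `d :- d.` and the goal tree `and(and(g(a),g(b)),g(d))`. The atoms are selected in the order `a, d, b, d, a, d, ...`

**2.3 Definition** The program $B_F(P)$ consists of the clauses

$$p(\bar X)\leftarrow q(succ(0),[p(\bar X)|Y],Y)\qquad\qquad q(0,X,Y)\leftarrow$$

and, for each clause $H\leftarrow B_1,\dots,B_n$ of $P$ with $n\ge0$, the clause

$$q(succ(N),[H|X],[B_1,\dots,B_n|Y])\leftarrow q(succ^n(N),X,Y).$$

Here $q(succ^i(0),[A_1,\dots,A_i|Y],Y)$ represents the query $A_1,\dots,A_i$ by the familiar difference list with a counter. The first atom is resolved and the body is added at the end. We call this selection rule *FIFO*.

**2.4 Lemma** The programs $B_R(P)$ and $B_F(P)$ have the same computed answers as $P$ for the main predicate. If all round robin derivations of $P\cup\{Q\}$ have fewer than $L$ steps, then the LD-tree of $B_R(P)\cup\{Q\}$ has size $2^{O(L)}$. The same holds for FIFO derivations and $B_F(P)$.

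*Proof* Each program simulates an SLD-tree of $P\cup\{Q\}$ and branches only on the choice of a clause of $P$. Computed answers do not depend on the selection rule. The simulated tree has at most $(c+1)^L$ nodes with at most $mL$ atoms each. Every simulated node or edge accounts for $O(mL)$ nodes of the LD-tree. □

### Skeletons

To compare different selection rules we use skeletons, following Deransart and Małuszyński (1993).

**2.5 Definition** A *position* is a finite sequence of positive integers. Let $D$ be a finite prefix-closed set of positions. Let each $u\in D$ be labelled by a clause $C_u$ of $P$, with variables renamed apart. We call $D$ a *skeleton* if

(i) whenever $ui\in D$, the clause $C_u$ has at least $i$ body atoms, and

(ii) the equations between the $i$-th body atom of $C_u$ and the head of $C_{ui}$, for all $ui\in D$, have a common unifier.

For $D\ne\emptyset$, let $H(D)$ be the head of $C_\varepsilon$ under their most general unifier. The *boundary* $\partial D$ consists of the positions $ui\notin D$ such that $u\in D$ and $C_u$ has at least $i$ body atoms. We put $\partial\emptyset=\{\varepsilon\}$. A skeleton is *complete* if its boundary is empty.

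Inclusion of skeletons includes agreement of labels. When $H(D)$ is unified with a query, the two are first renamed apart.

In a derivation from an atom $Q$, give $Q$ the position $\varepsilon$. When the atom at $u$ is resolved, give the new atoms the positions $u1,u2,\dots$ The following facts are standard.

**2.6 Lemma**

(i) Let $D\subseteq D'$ be skeletons. Then $\partial D\subseteq D'\cup\partial D'$. If $D$ is complete, then $D=D'$. If $D\neq\emptyset$, then $H(D')$ is an instance of $H(D)$.

(ii) If $D$ is complete, then $P$ entails $H(D)$. Every ground atom entailed by $P$ is an instance of $H(D)$ for some complete $D$.

(iii) At each stage of a derivation from $Q$, the resolved positions form a skeleton $D$, and the current query has one atom for each position of $\partial D$. The atom at $u$ can be resolved with a clause $C$ iff adding $u$ with label $C$ gives a skeleton $D'$ such that $H(D')$ unifies with $Q$.

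*Proof* Part (i) follows from the definition. Part (iii) holds because a derivation solves the equations of its skeleton one at a time, together with the equation between $Q$ and the first head. Part (ii) then follows from the soundness and completeness of SLD-resolution. □

The next lemma is a quantitative form of the fairness argument of Lassez and Maher (1984).

**2.7 Lemma** Let $T$ be an SLD-tree of $P\cup\{Q\}$ of size at most $s$, and let $0=\tau_0<\tau_1<\dots<\tau_s$. Let $\xi$ be a derivation of $P\cup\{Q\}$, with skeleton $D^t$ after $t$ steps. Suppose that the following holds for every $i<s$ such that $\xi$ has at least $\tau_{i+1}$ steps:

> If a non-empty node of $T$ at depth $i$ has its skeleton contained in $D^{\tau_i}$, then its selected position belongs to $D^{\tau_{i+1}}$.

Then $\xi$ has fewer than $\tau_s$ steps.

*Proof* Suppose not. We show that for each $i\le s$ some node of $T$ at depth $i$ has a skeleton $D\subseteq D^{\tau_i}$. For $i=s$ this contradicts $|T|\le s$.

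The root serves for $i=0$. Take such a node at depth $i<s$. It is not the empty query, since otherwise $D^{\tau_i}=D$ would be complete and $\xi$ would stop there. Its selected position $u$ therefore lies in $D^{\tau_{i+1}}$. Adding $u$ to $D$, with its label from $D^{\tau_{i+1}}$, gives a skeleton contained in $D^{\tau_{i+1}}$. By Lemma 2.6 (i) and (iii), it is the skeleton of a child of our node. □

## 3 Selection rules and binarization

**3.1 Example** Program `TERM`

```
t(0).
t(a(X))   :- t(X).
t(b(X))   :- t(X).
t(f(X,Y)) :- t(X), t(Y).
```

Suppose that `t(X)` is delayed while `X` is a variable. The query `t(f(U,f(a(b(e)),V)))` then fails after four resolution steps, without branching. Its LD-tree is infinite. Other programs for the same relation make the LD-tree finite, and we ask how small they can make it.

**3.2 Theorem**

1. Let $P$ be any program. If $P\cup\{Q\}$ has an SLD-tree of size at most $s$ and width at most $k$, then the LD-tree of $B_R(P)\cup\{Q\}$ has size $2^{O(2^k s)}$.

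2. Let $P'$ be equivalent to `TERM` and have $c$ clauses. Let $1\le j<k$ and $s\ge3k$. There is a query $Q$ for which `TERM` has an SLD-tree of size at most $s$ and width $k$, while every SLD-tree of $P'\cup\{Q\}$ of width at most $j$ has size at least
$$\frac1c\,2^{\,2^{k-j}s/6}.$$

3. For the same $P'$, $k$ and $s$, there is such a query for which the LD-tree of $P'\cup\{Q\}$, whatever its width, has size at least $\frac1c\,2^{\,2^{k-1}s/6}$.

The small trees in parts 2 and 3 are single branches, produced by the delay rule of Example 3.1.

### The upper bound

**3.3 Lemma** Suppose that a round robin derivation has reached the skeleton $D$. Let $D'\subseteq D$ be a skeleton with $|\partial D'|\le k$, and let $u\in\partial D'\cap\partial D$. If the derivation continues for $2^{k-1}$ steps, then one of them resolves $u$.

*Proof* Up to the order of children, a goal tree is determined by its skeleton. It is obtained by substituting the trees of the bodies for the resolved positions, deleting all parts without a boundary position, and suppressing nodes with one child.

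The goal tree determined by $D'$ has at most $k$ leaves, so $u$ has depth at most $k-1$ in it. We pass from $D'$ to $D$ by resolving other positions, which never increases the depth of $u$. Hence $u$ has depth $\delta\le k-1$ in the current goal tree.

Let $b_0\dots b_{\delta-1}$ be the path from the root to $u$, with 0 for left and 1 for right. Put $N=\sum b_i2^i$, so that $N<2^{k-1}$. If $N=0$, the next step resolves $u$. Otherwise let $i$ be least with $b_i=1$. The next step changes $b_0,\dots,b_{i-1}$ to 1, and it either changes $b_i$ to 0 or deletes it. The rest of the path is kept. In both cases $N$ decreases. □

*Proof of Theorem 3.2, part 1* Put $\tau_i=i\,2^{k-1}$. Consider a non-empty node of the given tree whose skeleton is contained in $D^{\tau_i}$. Its selected position lies in $D^{\tau_i}$ or in $\partial D^{\tau_i}$. In the second case Lemma 3.3 puts it in $D^{\tau_{i+1}}$. By Lemma 2.7, all round robin derivations have fewer than $s\,2^{k-1}$ steps. Now apply Lemma 2.4. □

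### The lower bound

We shall follow the proof of one true atom through the SLD-trees of many queries. Each tree explores part of the proof before a unification fails, and together these parts identify the atom. If the trees are narrow, a few of the parts already cover all the others. A few nodes then encode the atom, so there must be many nodes.

**3.4 Definition** Let $\pi$ be a complete skeleton. A *run* in $\pi$ is a non-empty sequence $u_1,\dots,u_t$ of its positions with $u_i\in\partial\{u_1,\dots,u_{i-1}\}$ for all $i\le t$, labels being taken from $\pi$. Its *width* is the largest size of these $t$ boundaries. It is *leftmost* if every $u_i$ is lexicographically first in its boundary. When forming unions, we identify a run with the skeleton of its positions.

**3.5 Lemma** A finite non-empty family of runs in $\pi$ has a subfamily of at most $r$ runs with the same union, where

(a) $r=1$ if all runs are leftmost,

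(b) $r=2^{k-1}$ if all runs have width at most $k$,

(c) $r=k^{h-1}$ if all runs have width at most $k$ and the program is B-stratifiable with $h$ strata.

*Proof* Leftmost runs are initial segments of $\pi$ in lexicographic order. This gives (a).

For (b) and (c), take a minimal subfamily $R_1,\dots,R_\ell$ with the same union. Each $R_i$ has a position $v_i$ that belongs to no other member of the subfamily. Runs are prefix-closed, so no $v_i$ is a prefix of another. Let $Z$ be the tree of all prefixes of $v_1,\dots,v_\ell$. Its leaves are the $v_i$. Write $d(x)$ for the number of children of $x$ in $Z$. We claim that for every $i$,

$$\sum_{x\text{ a proper prefix of }v_i}(d(x)-1)\ \le\ k-1.\tag{1}$$

Let $D$ be the part of $R_i$ preceding $v_i$. Then $v_i\in\partial D$, and all proper prefixes of $v_i$ are in $D$. The sum in (1) counts the nodes $y$ of $Z$ that lie off the path to $v_i$ but whose parent lies on it.

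Each such $y$ is a prefix of some $v_{i'}$ with $i'\ne i$, and $v_{i'}\notin D$. The shortest prefix of $v_{i'}$ outside $D$ belongs to $\partial D$, and it equals or extends $y$. The positions obtained in this way are distinct from each other and from $v_i$. Since $|\partial D|\le k$, the claim follows.

(b) Walk down $Z$, choosing a child uniformly at random at each node. Since $d\le2^{d-1}$, inequality (1) shows that every leaf is reached with probability at least $2^{-(k-1)}$. Hence $\ell\le2^{k-1}$.

(c) Give each position the stratum of the head of its clause. We show by induction that a subtree of $Z$ with root in stratum $S_i$ has at most $k^{i-1}$ leaves. Its nodes in $S_i$ form a path from the root. For $i=1$ this path is the whole subtree.

For $i>1$, divide the leaves into groups. There is one group for each subtree hanging off the path, and one for the end of the path if it is a leaf. Apply (1) to a leaf at or below the end of the path. It shows that there are at most $k$ groups. Each has at most $k^{i-2}$ leaves by induction. □

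**3.6 Definition** Let $A$ be a finite non-empty set of ground atoms entailed by $P'$, and let $\mathcal Q$ be a finite non-empty set of atomic queries. The pair $(A,\mathcal Q)$ is a *test* for $P'$ if every non-empty skeleton $D$ of $P'$ satisfies the following conditions.

(T1) If $D$ is complete and $H(D)$ has an instance in $A$, then $H(D)$ unifies with no query of $\mathcal Q$.

(T2) If $H(D)$ has two different instances in $A$, then $H(D)$ unifies with some query of $\mathcal Q$.

By Lemma 2.6 (ii), condition (T1) holds whenever $P'$ entails no ground instance of a query of $\mathcal Q$.

**3.7 Lemma** Let $(A,\mathcal Q)$ be a test for a program $P'$ with $c$ clauses. For each $Q\in\mathcal Q$ let $T_Q$ be a finite SLD-tree of $P'\cup\{Q\}$. Then

$$|A|\ \le\ \Big(c\sum_{Q\in\mathcal Q}|T_Q|\Big)^{r}.\tag{2}$$

Here we may take $r=1$ if the trees are LD-trees, and $r=2^{k-1}$ if they have width at most $k$. We may take $r=k^{h-1}$ if they have width at most $k$ and $P'$ is B-stratifiable with $h$ strata.

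*Proof* For each $\alpha\in A$, fix a complete skeleton $\pi_\alpha$ such that $\alpha$ is an instance of $H(\pi_\alpha)$.

Given $Q$, descend from the root of $T_Q$. At each node, try to resolve the selected atom with the clause that $\pi_\alpha$ assigns to its position. The descent stops because $T_Q$ is finite. It cannot stop at the empty query, since the skeleton of that node would be $\pi_\alpha$, and $H(\pi_\alpha)$ would unify with $Q$, contrary to (T1). So it stops at a failed unification.

Let $R(\alpha,Q)$ be the run in $\pi_\alpha$ formed by the selected positions, including the last one. Its width is at most that of $T_Q$, and it is leftmost if $T_Q$ is an LD-tree. By Lemma 2.6 (iii),

$$H(R(\alpha,Q))\text{ does not unify with }Q.\tag{3}$$

Put $D_\alpha=\bigcup_Q R(\alpha,Q)\subseteq\pi_\alpha$. Then $\alpha$ is an instance of $H(D_\alpha)$. Moreover $H(D_\alpha)$ is an instance of every $H(R(\alpha,Q))$, so by (3) it unifies with no query of $\mathcal Q$. By (T2), $\alpha$ is its only instance in $A$. Thus the map $\alpha\mapsto D_\alpha$ is injective.

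A run $R(\alpha,Q)$, with its labels, is determined by the node where the descent stopped and the clause that failed. As $\alpha$ and $Q$ vary, there are therefore at most $c\sum|T_Q|$ different runs. By Lemma 3.5, each $D_\alpha$ is a union of $r$ of them, with repetitions allowed. This proves (2). □

It remains to construct tests. Fix a constant $e$. Suppose that two ground atoms carry different symbols at some place, and the same symbols at all places on the path leading to it. The *probe* for that place keeps the symbols on the path and has $e$ at the place itself. All other arguments of the symbols on the path are distinct new variables. The query of Example 3.1 is a probe.

**3.8 Lemma** An atom $H$ that has both ground atoms as instances unifies with the probe.

*Proof* The atom $H$ must have a variable on the path or at the place itself. Above this variable its symbols agree with those of the probe. Substitute for the variable a ground instance of the corresponding subterm of the probe. The result agrees with the probe at every non-variable place of the probe. As no variable is repeated in the probe, the result is an instance of it. □

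*Proof of Theorem 3.2, parts 2 and 3* Put $n=s-k+1$. A *word of length $n$* is a term $x_1(x_2(\dots x_n(0)\dots))$ with all $x_i\in\{a,b\}$. Let $A$ consist of the atoms $t(u)$, where $u$ is a complete $f$-tree of depth $k-1$ with a word of length $n$ at each of its $2^{k-1}$ bottom places. Then $|A|=2^{2^{k-1}n}$.

Let $\mathcal Q$ consist of the probes whose path passes through $k-1$ symbols $f$ and then through fewer than $n$ letters $a,b$. Then $|\mathcal Q|<2^{k-1+n}$. For each of them, the delay rule gives a single failed branch of `TERM`, of width $k$ and size at most $k-1+n=s$.

By equivalence, $P'$ entails all members of $A$ and no ground instance of a probe, so (T1) holds. Two members of $A$ differ in some word. Lemma 3.8, applied to the first differing letter, gives (T2).

If some probe has no finite SLD-tree of width at most $j$ for $P'$, it satisfies part 2. Otherwise choose a smallest such tree for each probe, and apply (2) with $r=2^{j-1}$. One of these trees has size at least $2^E/c$, where

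$$E=2^{k-j}n-n-(k-1).$$

From $s\ge3k$ we get $k-1\le n/2$ and $n\ge2s/3$. Since $2^{k-j}\ge2$,

$$E\ \ge\ \big(2^{k-j}-\tfrac32\big)n\ \ge\ 2^{k-j}n/4\ \ge\ 2^{k-j}s/6.$$

Part 3 follows in the same way, using LD-trees and $r=1$. □

**3.9 Corollary** Whenever $P\cup\{Q\}$ has an SLD-tree of size at most $s$, the LD-tree of $B_R(P)\cup\{Q\}$ has size $2^{2^{O(s)}}$. If $P$ is `TERM`, every equivalent program has LD-trees of size $2^{2^{\Omega(s)}}$ on some such queries.

*Proof* A tree of size $s$ has width at most $ms$. For the lower bound take $k=\lfloor s/3\rfloor$. □

**3.10 Remark** On the probes used above, part 2 is attained for every $j$, up to a constant factor in the exponent. Rename the main predicate of $B_R(\mathtt{TERM})$ to $t_0$. Add $t(X)\leftarrow t_{j-1}(X)$ and, for $1\le i<j$, the clauses

$$
\begin{aligned}
&t_i(f(X,Y))\leftarrow t_{i-1}(X),t_{i-1}(Y) &\qquad& t_i(0)\leftarrow\\
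&t_i(a(X))\leftarrow t_0(X) && t_i(b(X))\leftarrow t_0(X)
\end{aligned}
$$

This program is equivalent to `TERM`. Following the probe for $j$ steps gives a query of $j$ atoms. One of them is a call of $t_0$ on a term that `TERM` refutes with width $k-j+1$. From then on select only this atom and its descendants. By part 1, the tree has width $j$ and size $2^{O(2^{k-j}s)}$.

## 4 B-stratifiable programs

For B-stratifiable programs the cost is one exponential lower, and it is governed by the number of strata.

**4.1 Theorem** Let $h\ge2$.

1. Let $P$ be B-stratifiable with $h$ strata. If $P\cup\{Q\}$ has an SLD-tree of size at most $s$, then the LD-tree of $B_F(P)\cup\{Q\}$ has size $2^{O(s^h)}$.

2. There is a B-stratifiable program $P$ with $h$ strata such that every equivalent program has LD-trees of size $2^{\Omega(s^h)}$ on some queries for which $P$ has an SLD-tree of size at most $s$.

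*Proof* 1. Put $\tau_i=(m+1)^{h-1}i^h$. For every skeleton $D$, the set $D\cup\partial D$ has at most $\tau_i$ positions of length less than $i$. Indeed, those in the stratum of the root form a path of at most $i$ nodes. At most $mi$ subtrees of lower strata hang off this path. The bound follows by induction on the number of strata.

We check the hypothesis of Lemma 2.7 for a FIFO derivation. Let a node at depth $i$ have its skeleton contained in $D^{\tau_i}$. Its selected position $u$ has length at most $i$. Suppose that $u\notin D^{\tau_{i+1}}$, so that $u\in\partial D^{\tau_{i+1}}$. Under FIFO, no resolved position is longer than a boundary position. The resolved positions together with $u$ are therefore $\tau_{i+1}+1$ positions of length at most $i$, which is impossible.

So all FIFO derivations have fewer than $\tau_s$ steps, and Lemma 2.4 applies.

2. Take the program with main predicate $t_h$ and the clauses

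$$t_1(0)\leftarrow\qquad t_1(a(X))\leftarrow t_1(X)\qquad t_1(b(X))\leftarrow t_1(X)$$

$$t_i([\,])\leftarrow\qquad t_i([X|Y])\leftarrow t_{i-1}(X),t_i(Y)\qquad(2\le i\le h).$$

Put $n=\lfloor s/h\rfloor$. Let $A$ consist of the entailed atoms $t_h(u)$ in which all lists and all words have length $n$. Each contains $n^{h-1}$ words, so $|A|=2^{n^h}$.

Let $\mathcal Q$ consist of the probes whose path leads to one of these words and then passes through fewer than $n$ letters. There are fewer than $n^{h-1}2^n$ of them. Selecting the atom with a non-variable argument gives each a single failed branch of size at most $hn\le s$.

As in Section 3, $(A,\mathcal Q)$ is a test for every equivalent program. By (2), one of its LD-trees has size at least $2^{n^h-n}/(c\,n^{h-1})$. □

### A negative result

Hrůza and Štěpánek (2004, Proposition 4.10) give a condition under which their algorithm fails to remove continuations. Such a failure leaves open whether some other transformation would produce a good B-stratifiable program. We now give an obstruction that is independent of the transformation and of the selection rule.

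**4.2 Proposition** Suppose that for every $n\ge1$ the program $P'$ has a test $(A_n,\mathcal Q_n)$ with $|A_n|=2^{2^n}$ and $|\mathcal Q_n|=2^n$.

(i) For some query of $\mathcal Q_n$, the LD-tree has size at least $2^{2^n-n}/c$.

(ii) If $P'$ is B-stratifiable with $h$ strata and $n$ is large enough, then for some query of $\mathcal Q_n$ every SLD-tree has size at least $2^{n/h}$.

*Proof* Part (i) is (2) with $r=1$. For (ii), suppose that every query has a tree of size less than $2^{n/h}$. These trees have width at most $m2^{n/h}$. Taking logarithms in (2) gives

$$2^n\le m^{h-1}\,2^{n(h-1)/h}\,(2n+\log_2c),$$

which is false for large $n$. □

**4.3 Example** Consider the program `FRONTIER` of Hrůza and Štěpánek, with the usual `append`.

```
frontier(leaf(X),[X]).
frontier(tree(L,R),Z) :- frontier(L,X), frontier(R,Y), append(X,Y,Z).
```

Take the complete tree of depth $n$, and put `leaf(0)` or `tree(leaf(0),leaf(0))` at each bottom place. These trees, with their frontiers, give $A_n$. Let $\mathcal Q_n$ consist of the probes for the $2^n$ bottom places.

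Selecting the `frontier` atom with a non-variable first argument refutes each probe with $n+1$ nodes. By Lemma 3.8, we have a test for every equivalent program. Hence every such program needs doubly exponential LD-trees on these queries. Every B-stratifiable one needs exponential trees under every selection rule.

For the following class, a form of the regular programs of Yardeni and Shapiro (1991), the obstruction is exact.

**4.4 Definition** A *deterministic type program* consists of clauses

$$q(f(X_1,\dots,X_n))\leftarrow q_1(X_1),\dots,q_n(X_n),\qquad n\ge0,$$

with distinct variables $X_i$ and at most one clause for each pair $q,f$. It is *reduced* if every predicate holds for some ground term and is reachable from the main predicate in the call graph.

**4.5 Theorem** Let $P$ be a reduced deterministic type program. For each query $Q$ that has a finite SLD-tree for $P$, let $s(Q)$ be the least size of such a tree. The following are equivalent.

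1. $P$ is B-stratifiable after reordering the atoms in its bodies.

2. Some equivalent binary program has LD-trees of size at most $2^{\mathrm{poly}(s(Q))}$ for all these queries.

3. Some equivalent B-stratifiable program has SLD-trees of size at most $\mathrm{poly}(s(Q))$ for all these queries.

*Proof* Reordering bodies does not change $s(Q)$. So 1 implies 3, and it implies 2 by Theorem 4.1.

Suppose that 1 fails. Then some clause has two body atoms whose predicates lie in the strongly connected component of its head predicate $q$. Otherwise the components of the call graph, in topological order, would serve as strata.

Unfold both atoms along paths leading back to $q$, and fill all other argument places with ground terms of the required types. This gives a ground context $C[\cdot,\cdot]$ such that $q(u)$ and $q(v)$ imply $q(C[u,v])$. In the same way there is a ground context $C_0[\cdot]$ such that $q(u)$ implies $p(C_0[u])$, where $p$ is the main predicate.

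Choose a ground term $u_0$ of type $q$, and put $u_1=C[u_0,u_0]$. Fix a place where $u_0$ and $u_1$ differ while agreeing on the path to it. Let $A_n$ consist of the atoms $p(C_0[u])$, where $u$ is a complete $C$-tree of depth $n$ with $u_0$ or $u_1$ in each hole. Let $\mathcal Q_n$ consist of the probes for the fixed place in each of the $2^n$ holes, with a constant $e$ not occurring in $P$.

The paths of these probes have length $O(n)$. Select the atom with a non-variable argument. At most one clause applies at each step, and none applies to $e$. So every probe fails, and $s(Q)=O(n)$. By Lemma 3.8, $(A_n,\mathcal Q_n)$ is a test for every equivalent program. Proposition 4.2 now excludes both 2 and 3. □

## 5 Results and Comparison

All hard queries so far fail and contain variables. The next two examples remove these features in turn.

**5.1 Example** Successful queries

```
sel(tree(L,R),on(K)) :- sel(L,S1), sel(R,S2), join(S1,S2,K).
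sel(a,on(full)).     sel(b,on(full)).
sel(e,on(thin)).     sel(nil,off).

join(on(full),on(full),full).
join(on(thin),off,thin).
join(off,on(thin),thin).
```

Let $A_n$ consist of the atoms $sel(u,on(\mathit{full}))$, where $u$ is a complete tree of depth $n$ with leaves `a` or `b`. Let $\mathcal Q_n$ consist of the probes for its $2^n$ leaves.

Delay `sel` while both its arguments are variables, and delay `join` until one of its first two arguments is ground. On a probe, the computation takes $n+1$ steps down to `e`. It then takes two steps per level on the way up, binding each variable subtree to `nil`. Exactly one clause applies at every step. The SLD-tree is thus a single successful branch with $3n+2$ nodes and a ground answer.

Let $P'$ be equivalent to this program. Any `sel` atom entailed by $P'$ is ground, because our program entails no atom containing a foreign constant. No member of $A_n$ unifies with a probe, so (T1) holds. Lemma 3.8 gives (T2). Hence both bounds of Proposition 4.2 apply to the search for all answers of these queries.

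**5.2 Example** Ground queries

```
subset([],Ys).
subset([X|Xs],Ys) :- member(X,Ys), subset(Xs,Ys).
member(X,[X|Ys]).
member(X,[Y|Ys]) :- member(X,Ys).
```

Let $P'$ be any program that computes `subset` correctly on lists of constants. Choose distinct constants $a_1,\dots,a_n,b_0,\dots,b_n$ not occurring in $P'$, and consider atoms

$$subset([a_1,\dots,a_n],\,[y_1,z_1,\dots,y_n,z_n,b_0]).$$

Let $A$ consist of the $2^n$ atoms in which each pair $(y_i,z_i)$ is $(a_i,b_i)$ or $(b_i,a_i)$. Let $Q_j$ have $(b_j,b_j)$ as its $j$-th pair and $(a_i,a_i)$ for all $i\ne j$. Each $Q_j$ is false, so (T1) holds. The program above refutes it with at most $3n+2$ nodes, by selecting `subset` $j$ times and then the call of `member` for $a_j$.

For (T2), let $H(D)$ have two instances in $A$ that differ in the $j$-th pair. It contains none of the chosen constants, so all its function symbols occur at the same places in $Q_j$. Two places holding the same variable hold equal terms in both instances. Because of the final $b_0$, these places are either the ends of the two lists or the two occurrences of some $a_i$ with $i\ne j$. In either case they hold equal terms in $Q_j$. So $Q_j$ is an instance of $H(D)$.

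By (2), the LD-tree of $P'\cup\{Q_j\}$ has at least $2^n/(cn)$ nodes for some $j$. Thus every definite program for list inclusion takes exponential time on some ground queries under the leftmost rule.

The table collects the matching bounds. The last column gives the worst-case size of the LD-tree for the best equivalent program, binary or not.

| Original program | Its SLD-tree | Best equivalent program |
|---|---|---|
| arbitrary | size $s$, width $k$, $2\le k\le s/3$ | $2^{\Theta(2^k s)}$ |
| arbitrary | size $s$ | $2^{2^{\Theta(s)}}$ |
| B-stratifiable, $h\ge2$ strata | size $s$ | $2^{\Theta(s^h)}$ |

Some condition on the queries is necessary. On ground queries over a fixed finite signature, a binary program can read the query and simulate a Turing machine that explores the SLD-tree. For a polynomial-time selection rule, the cost is then polynomial in $s$ and the size of the query.

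The restriction to definite programs also matters, since delays can be interpreted with `var/1`. We make no claim about tabling or intelligent backtracking. We also leave open whether the reduction to width $j>1$ in Remark 3.10 can be achieved for every program.

### The cost of binarization and other approaches

1) Compiling control (Bruynooghe et al., 1989) and conjunctive partial deduction (De Schreye et al., 1999) use a flexible rule during the transformation and produce a program for the leftmost rule. Our lower bounds apply to their output whenever it is definite and equivalent to the original. For LD-trees and for trees of bounded width, inequality (2) depends on the output only through its number of clauses. It therefore also covers programs specialized to a given input size. It does not prevent good results for a single known calling pattern.

2) Lassez and Maher (1984) showed that fair rules detect every finite failure. Ruggieri (2001) showed that they give a finite SLD-tree whenever some rule does. Our upper bounds quantify these results, and the lower bounds show that rewriting the program cannot improve the worst case. Naish (2012) discusses particular programs in which coroutining saves a traversal that reordering of bodies cannot save. We know of no earlier lower bound of this kind that ranges over all equivalent logic programs.

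3) Lower bounds over all programs are known for functional languages. Pippenger (1997) separated pure from impure Lisp, Bird et al. (1997) eager from lazy evaluation, and Hillerström et al. (2020) a pure language from one with effect handlers. Those gaps are logarithmic in the running time. The much larger gaps here arise because a definite program cannot test which parts of its query are instantiated, or whether two foreign constants differ.

4) Razborov (2016) proved that restricting clause width can force doubly exponential tree-like resolution proofs of certain propositional formulas. There the formula is fixed, while here the program may be replaced. The two counts of leaves in Lemma 3.5 are familiar: (b) is Kraft's argument, and (c) is akin to the bound of Ehrenfeucht and Haussler (1989) for trees of bounded rank.
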